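\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hess}{\nabla^2}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Cost of Saddle Points ---\\ Tight Convergence Time for Noisy Stochastic Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ge, Huang, Jin and Yuan proved that noisy stochastic gradient with step size $\eta$ approaches a local minimum of a strict saddle function, with probability $1-\zeta$, in $O(\eta^{-2}\log(1/\zeta))$ iterations. We show that the worst-case number of iterations, for the same algorithm under the same assumptions, is
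$$\Theta\big(\eta^{-1}(\log^2(1/\eta)+\log(1/\zeta))\big).$$
The guarantee is for the last iterate, its leading term does not depend on the dimension, and the noise may depend on the past in an arbitrary way. Under a \L ojasiewicz inequality the square on the logarithm disappears. This proves a rate suggested by diffusion approximations, while our lower bound shows that this rate fails for general strict saddle functions. We also determine, up to logarithmic factors, the largest safe step size ($1/d$) and the resulting dimension dependence ($d^{3/2}$) of the algorithm.
\end{abstract}

\section{Introduction}

A common way to minimize a non-convex function $f:\R^d\to\R$ is to fix a step size $\eta$ and iterate
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\eta(\nabla f(w_t)+\xi_t),
\end{equation}
where $\xi_t$ is mean-zero noise. Ge, Huang, Jin and Yuan~\cite{GHJY} explained why saddle points need not stop this process. They introduced the class of \emph{strict saddle} functions, and showed that on this class, if the noise excites every direction, the iterate is within about $\sqrt\eta$ of a local minimum after $O(\eta^{-2})$ steps.

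On a strongly convex function the same accuracy takes only $O(\eta^{-1}\log(1/\eta))$ steps. Their theorem therefore allows saddle points to cost a factor of almost $1/\eta$. For a diffusion model of \eqref{eq:sgd} on certain Morse functions, Hu and Li~\cite{HL} found that the cost is only a constant factor. Their analysis covers neither the actual algorithm nor the whole class.

\medskip
\noindent\textbf{Question:} How many iterations does noisy stochastic gradient really need on a strict saddle function, and how large may its step size be?
\medskip

Neither of these two rates is the answer. In the worst case, saddle points cost one additional factor of $\log(1/\eta)$.

\subsection{Summary of Results}

\paragraph{Tight convergence time} Our main result improves both the iteration count and the accuracy in the main theorem of~\cite{GHJY}.

\begin{theorem}[informal]
On a strict saddle function, after $O(\eta^{-1}(\log^2(1/\eta)+\log(1/\zeta)))$ iterations, noisy stochastic gradient is $O(\sqrt{\eta\log(1/\zeta)})$-close to a local minimum with probability $1-\zeta$. Both terms in the iteration count are necessary.
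\end{theorem}

The leading term is $\Delta\rho^2\gamma^{-4}\eta^{-1}\log^2(1/\eta)$. Here $\Delta$ is the initial gap in function value, $\rho$ is the Lipschitz constant of the Hessian, and $-\gamma$ bounds the curvature at saddle points. The upper and lower bounds on this term agree up to an absolute constant (Theorems~\ref{thm:main} and~\ref{thm:lower}). For functions that also satisfy a \L ojasiewicz inequality, the tight bound is $\eta^{-1}\log(1/\eta\zeta)$ (Theorem~\ref{thm:loj}).

\paragraph{Step size and dimension} The theorem of~\cite{GHJY} needs $\eta$ below an unspecified inverse polynomial in $d$. We identify this threshold (Theorem~\ref{thm:dim}).

\begin{theorem}[informal]
Step sizes below $1/(d\,\mathrm{polylog}\,d)$ always succeed, whereas a bounded oracle can hold the algorithm at a saddle point for $e^{\Omega(\eta d)}$ iterations. With the best small step size, the worst-case iteration count is $d^{3/2}$ up to logarithmic factors.
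\end{theorem}

\subsection{Related Works}

\paragraph{Stochastic gradient near saddle points} The sharpest analyses we know for iterations of the form \eqref{eq:sgd} are due to Jin et al.~\cite{JNGKJ} and Fang, Lin and Zhang~\cite{FLZ}; see also~\cite{DKLH,VS}. They tie $\eta$ to a target accuracy. In terms of $\eta$, their iteration counts are $\eta^{-2}$ and $\eta^{-7/3}$ up to logarithms. They need Lipschitz sample gradients or, alternatively in~\cite{JNGKJ}, added noise that dominates the oracle noise in each direction. Under such assumptions their proofs can plausibly be retuned to give $\eta^{-1}\mathrm{polylog}(1/\eta)$. We make neither assumption, and we find the exact power of the logarithm. Levy~\cite{Levy} obtained $\eta^{-3/2}$ for normalized gradient descent.

\paragraph{Diffusion approximations} Building on Kifer's exit time asymptotics~\cite{Kifer}, Hu and Li~\cite{HL} proved a hitting time corresponding to $O(\eta^{-1}\log(1/\eta))$ steps. They treat a diffusion with smooth coefficients and a fixed Morse function whose gradient flow can be $C^2$-linearized at each saddle. They leave the passage to discrete time open. Theorem~\ref{thm:loj} gives this rate for the algorithm itself, without linearization or smoothness of the noise.

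\paragraph{Other algorithms} Our results concern the constant step size algorithm of~\cite{GHJY}, and are not minimax bounds over all algorithms. Decreasing the step size near a minimum gives the $1/\sqrt t$ rate, as remarked in~\cite{GHJY}. A much larger perturbation gives linear dependence on $d$~\cite{JNGKJ}. Stronger oracles allow variance reduction~\cite{ACDFSS}.

\paragraph{Ideas we build on} Comparing two trajectories, and charging movement to a decrease of $f$, come from~\cite{JGNKJ,JNGKJ}. The monotonicity behind Lemma~\ref{lem:expand} is classical for the power method; Dixit et al.~\cite{DGB} use a related property for gradient descent near non-degenerate saddles. Lemma~\ref{lem:scalar} is a quantitative relative of Pemantle's argument~\cite{Pem}. Our first lower bound exploits delayed loss of stability in slow-fast systems~\cite{BG}. The exponential trap exploits the drift that noise induces through third derivatives, studied near minima by Blanc et al.~\cite{BGVV}.

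\section{Preliminaries}

\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean and operator norms, $g_t=\nabla f(w_t)$, and $\E_t$ for expectation given $\xi_0,\dots,\xi_{t-1}$.

\paragraph{Smoothness} Throughout, $f$ is $\beta$-smooth ($\|\Hess f\|\le\beta$), its Hessian is $\rho$-Lipschitz, and $f(w_0)-\inf f\le\Delta$. The assumption $|f|\le B$ of~\cite{GHJY} gives $\Delta=2B$ for every $w_0$.

\paragraph{Stochastic gradient} An oracle of radius $Q$ returns, with fresh randomness, a vector $SG(w)$ that has mean $\nabla f(w)$ and satisfies $\|SG(w)-\nabla f(w)\|\le Q$. No continuity in $w$ is required.

\begin{algorithm}[ht]
\caption{Noisy Stochastic Gradient~\cite{GHJY}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE $w_{t+1}\leftarrow w_t-\eta(SG(w_t)+n_t)$, with $n_t$ independent and uniform on the unit sphere.
\ENDFOR
\RETURN $w_T$
\end{algorithmic}
\end{algorithm}

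Our upper bounds apply to every process \eqref{eq:sgd} whose noise satisfies, almost surely,
\begin{equation}\label{eq:noise}
\E_t\xi_t=0,\qquad \|\xi_t\|\le\sigma,\qquad \E_t\xi_t\xi_t^T\succeq s^2I
\end{equation}
for some $s>0$. Algorithm~\ref{alg} has $\sigma=Q+1$ and $s=d^{-1/2}$. Condition \eqref{eq:noise} is preserved when we condition on the history up to a stopping time and restart there.

\section{Stochastic gradient on strict saddle functions}\label{sec:upper}

\subsection{Strict saddle property and main theorem}

\begin{definition}[\cite{GHJY}]
The function $f$ is $(\alpha,\gamma,\epsilon,\delta)$-\emph{strict saddle} if every $w$ with $\|\nabla f(w)\|<\epsilon$ and $\lmin(\Hess f(w))>-\gamma$ lies within $\delta$ of a local minimum $w^\star$ such that $\Hess f\succeq\alpha I$ on the ball of radius $2\delta$ around $w^\star$.
\end{definition}

By enlarging $\beta$ we may assume $\beta\ge\gamma$. Set
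$$K=\frac\sigma s,\qquad L=\log\frac{\gamma^3}{\eta\rho^2s^2}.$$

\begin{theorem}[Main Theorem]\label{thm:main}
Let $f$ be $(\alpha,\gamma,\epsilon,\delta)$-strict saddle and let the noise satisfy \eqref{eq:noise}. There is a threshold $\eta_{\max}$, inverse polynomial in the problem parameters and their reciprocals, such that the following holds. For $\zeta\in(0,1)$ and $\eta\le\eta_{\max}/\log(4/\zeta)$, there is a number
$$T\le\frac C\eta\left(\frac{\Delta\rho^2}{\gamma^4}L(L+K)+\frac\Delta{\epsilon^2}+\frac{L+K\log(4/\zeta)}\gamma+\frac1\alpha\log\frac{\alpha\delta^2}{\eta\sigma^2}\right),$$
depending only on the displayed quantities, such that with probability at least $1-\zeta$ some local minimum $w^\star$ satisfies
$$\|w_T-w^\star\|\le\sigma\sqrt{2\eta\log(11/\zeta)/\alpha}.$$
Here $C$ is an absolute constant. If $|f|\le B$ and $\Delta=2B$, the same guarantee holds at each fixed time $t\ge T$.
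\end{theorem}

\begin{remark}[Comparison]
For the same form of step size condition, \cite{GHJY} gives $O(\eta^{-2}\log(1/\zeta))$ iterations and accuracy $O(\sqrt{\eta\log(1/\eta\zeta)})$. For accuracy $\kappa$ and constant $\zeta$, the cost of Algorithm~\ref{alg} falls from $O(\kappa^{-4}\log^2(1/\kappa))$ to $O(\kappa^{-2}\log^2(1/\kappa))$.
\end{remark}

\subsection{Proof sketch}

We keep the three cases of~\cite{GHJY}, but measure progress by the \emph{length} $\eta\sum_t\|g_t\|$ of a stretch of iterations. The first two lemmas are standard in nature.

\begin{lemma}[Gradient]\label{lem:grad}
If $\eta\le1/\beta$, then for each $T$, with probability at least $1-\zeta/4$,
$$\eta\sum_{t<T}\|g_t\|^2\le4\Delta+8\eta\sigma^2\log(4/\zeta)+2\beta\eta^2\sigma^2T.$$
\end{lemma}

\begin{lemma}[Local minimum]\label{lem:min}
Let $w^\star$ be a local minimum with $\Hess f\succeq\alpha I$ within distance $2\delta$, and let $\|w_0-w^\star\|\le\delta$. Suppose $\eta\le1/\beta$, $t\ge\frac1{\eta\alpha}\log\frac{\alpha\delta^2}{\eta\sigma^2}$, $t\ge1$ and $\eta\sigma^2\log(8t/\zeta)\le\alpha\delta^2$. Then $\|w_t-w^\star\|^2\le2\eta\sigma^2\log(11/\zeta)/\alpha$ with probability at least $1-\zeta/2$.
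\end{lemma}

The saddle case has a parameter $a\in(0,1/2]$. The main theorem uses $a=1/2$, and a smaller $a$ permits larger steps. Let
$$\lambda=\frac a{2100},\qquad N=\left\lceil\frac{2L}{\lambda\eta\gamma}\right\rceil,\qquad G^2=\min\left\{\epsilon^2,\frac{a^4\gamma^4}{\rho^2L(L+K)}\right\}.$$
For a large absolute constant $C_0$, we require
\begin{equation}\label{eq:step}
L\ge1,\qquad e^{(1-a)L}\ge C_0\frac{L^4K^4\beta^8}{a^{10}\gamma^8},\qquad \eta\le\min\left\{\frac1\beta,\frac1{16\gamma K^2},\frac{G^2}{C_0\beta\sigma^2}\right\}.
\end{equation}

\begin{lemma}[Saddle point]\label{lem:saddle}
If \eqref{eq:step} holds and $\lmin(\Hess f(w_0))\le-\gamma$, then
$$\Pr\Big[\eta\sum_{t<N}\|g_t\|\le\lambda\gamma/\rho\Big]\le e^{-L/(80K)}.$$
\end{lemma}

The analysis in~\cite{GHJY} follows the iterates to distance about $\sqrt\eta$ from the saddle, whereas Lemma~\ref{lem:saddle} follows them for a constant length. At that scale a quadratic model is inaccurate. Coupling two runs does not cancel the noise either, since nearby points may have unrelated noise.

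We therefore argue in two steps. The first is deterministic: all short paths from $w_0$ with small accumulated noise begin inside one thin tube. The Hessian has small total variation along a short path, so two such paths that start to separate keep separating, and then they cannot both be short. The second step fixes one short path and linearizes around it. This yields an unstable scalar recursion, which noise satisfying \eqref{eq:noise} is unlikely to keep inside the tube.

For small $\eta$, Cauchy--Schwarz shows that a constant length in $O(L/\eta)$ steps contributes $\Omega(1/L)$ to the sum in Lemma~\ref{lem:grad}. This can happen only $O(L)$ times, which gives $O(L^2/\eta)$ steps. Appendix~\ref{app:upper} contains the full proof.

\subsection{\L ojasiewicz functions}

When the total length is bounded, only a constant number of escapes can occur.

\begin{theorem}\label{thm:loj}
In the setting of Theorem~\ref{thm:main}, suppose there are a finite non-empty set $\mathcal V\subset\R$, $\theta\in(0,1)$ and $c_0>0$ such that
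$$\|\nabla f(w)\|\ge c_0\,\mathrm{dist}(f(w),\mathcal V)^\theta\qquad\text{whenever } f(w)\le f(w_0)+c_0.$$
Then the guarantee on $w_T$ holds with $T=O(\eta^{-1}\log(1/\eta\zeta))$. The hidden constant and $\eta_{\max}$ now depend on the problem parameters and on $c_0,\theta,|\mathcal V|$.
\end{theorem}

The hypothesis holds if this sublevel set is compact and $f$ is either Morse or real analytic. In the analytic case this follows from the gradient inequality of \L ojasiewicz~\cite{Loj}.

\section{Lower bounds}\label{sec:lower}

Call $w$ \emph{unstable} if $\lmin(\Hess f(w))\le-\gamma$. An unstable point is at distance at least $\gamma/\rho$ from every local minimum. A \emph{standard instance} is a bounded smooth strict saddle function, a starting point and an oracle, with $\Delta=4$, $Q=1$, and with $\alpha,\gamma,\epsilon,\delta,\beta,\rho$ equal to the absolute constants of Lemma~\ref{lem:robust}. (Only the gap $\Delta$ is independent of $d$; we allow $\sup|f|=O(d)$.) The proofs are in Appendix~\ref{app:lower}.

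\subsection{Number of iterations}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold for Algorithm~\ref{alg}, even with $SG=\nabla f$.
\begin{enumerate}
\item[(a)] Let $d\ge4$, $\gamma,\rho>0$ and $\Delta\ge C\gamma^3/\rho^2$. There is one bounded smooth strict saddle function, with these $\gamma,\rho$ and with $\alpha,\beta=\Theta(\gamma)$, $\epsilon=\Theta(\gamma^2/\rho)$, $\delta=\Theta(\gamma/\rho)$, that has the following property. For every small $\eta$ there is $w_0$ with $f(w_0)-\inf f\le\Delta$ such that, with probability tending to $1$ as $\eta\to0$, all iterates up to time
$$c\,\frac{\Delta\rho^2}{\gamma^4}\cdot\frac{\log^2(1/\eta)}\eta$$
are unstable. For $d=4$ the function satisfies $|f|\le\Delta$.
\item[(b)] For every $\eta\le1/2$ and $T$, there is a standard instance on which $w_T$ is unstable with probability at least $e^{-2\eta T}$. If $T\le\log(1/\eta)/(8\eta)$, there is one on which this probability is at least $1-\sqrt\eta$. Both use a fixed periodic analytic Morse function.
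\end{enumerate}
\end{theorem}

Thus the iteration counts in Theorems~\ref{thm:main} and~\ref{thm:loj} have the optimal dependence on $\eta$ and $\zeta$.

The function in (a) has long ridges of slope about $1/\log(1/\eta)$. Along a ridge, three transverse directions take turns having negative curvature. Each turn ends just before the noise has been amplified enough to matter, and the amplification is undone before that direction's next turn.

\subsection{Step size and dimension}

\begin{theorem}\label{thm:dim}
Consider Algorithm~\ref{alg}.
\begin{enumerate}
\item[(a)] Fix $\zeta$ and all problem parameters except $d$. There is $c>0$ such that for $\eta\le c/(d\log^{14}(2d))$, the guarantee on $w_T$ in Theorem~\ref{thm:main} holds with $T=O(\eta^{-1}L^5(L+\sqrt d))$.
\end{enumerate}
There are also absolute constants $c,\eta_0>0$ such that, for all $d\ge16$ and $\eta\le\eta_0$:
\begin{enumerate}
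\item[(b)] On some standard instance, for every $T$, the points $w_0,\dots,w_T$ are all unstable with probability at least $1-8Te^{-c\eta d}$.
\item[(c)] On some standard instance, all iterates up to time $c\eta^{-1}\min\{\sqrt d,\eta^{-1/2}\}$ are unstable with probability at least $9/10$.
\end{enumerate}
\end{theorem}

The oracles in (b) and (c) depend on $\eta$. By (a), $O(d^{3/2}\log^{19}(2d))$ iterations suffice; the original analysis needs at least $d^4$, as noted in~\cite{JGNKJ}. Conversely, apply (b) when $\eta d$ exceeds a large multiple of $\log d$, and (c) otherwise. This shows that every $\eta\le\eta_0$ needs $\Omega((d/\log d)^{3/2})$ iterations in the worst case.

\section{Conclusion}

We determined how the convergence time of noisy stochastic gradient on strict saddle functions depends on the step size and the confidence level, and, up to logarithms, on the dimension. We do not know whether the lower-order term $LK$ in Theorem~\ref{thm:main} can be replaced by $K$. We also have not treated the projected algorithm that~\cite{GHJY} uses for tensor decomposition.

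\appendix

\section{Detailed Analysis for Section~\ref{sec:upper}}\label{app:upper}

We use two concentration facts. Hoeffding's lemma gives $\E_te^{\ip v{\xi_t}}\le e^{\sigma^2\|v\|^2/2}$ for $v$ known at time $t$. Pinelis' inequality~\cite[Theorem 3.5]{Pin} gives $\Pr[\max_{t\le N}\|\sum_{j<t}\xi_j\|\ge x]\le2e^{-x^2/(2N\sigma^2)}$.

\subsection{Gradient and local minimum}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Let $X_t=-(1-\eta\beta)\ip{g_t}{\xi_t}$. Smoothness gives
$$f(w_{t+1})\le f(w_t)-\tfrac\eta2\|g_t\|^2+\eta X_t+\tfrac12\beta\eta^2\sigma^2.$$
By Hoeffding's lemma, $\exp\sum_{t<T}\big(\frac{X_t}{2\sigma^2}-\frac{\|g_t\|^2}{8\sigma^2}\big)$ has mean at most $1$. So with probability $1-\zeta/4$ we have $\sum X_t\le\frac14\sum\|g_t\|^2+2\sigma^2\log(4/\zeta)$. Now sum the display over $t<T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
Put $\mu=\alpha/(2\eta\sigma^2)$ and $Y_j=\mu\|w_j-w^\star\|^2-1/2$. If $\|w_j-w^\star\|\le2\delta$, then $u=w_j-\eta g_j-w^\star$ has norm at most $(1-\eta\alpha)\|w_j-w^\star\|$. Hoeffding's lemma then gives
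$$\E_je^{Y_{j+1}}\le\exp\big((1+\eta\alpha)\mu\|u\|^2+\eta\alpha/2-1/2\big)\le e^{(1-\eta\alpha)Y_j}.$$
Let $\mathfrak E_j$ be the event that $w_0,\dots,w_{j-1}$ are within $2\delta$ of $w^\star$, and let $M_j=\E[e^{Y_j}1_{\mathfrak E_j}]$. By Jensen's inequality $M_{j+1}\le M_j^{1-\eta\alpha}$, so $M_j\le\exp((1-\eta\alpha)^j\mu\delta^2)$.

By Markov's inequality, the first exit from the ball occurs at a given step with probability at most $2e^{-3\mu\delta^2}\le\zeta/(4t)$. Moreover $M_t\le e^{1/2}$, so $\Pr[\mathfrak E_t,\ \mu\|w_t-w^\star\|^2>\log(11/\zeta)]\le e\zeta/11\le\zeta/4$.
\end{proof}

\subsection{Saddle point}

The first lemma says that expansion persists under symmetric matrices of small total variation. It needs no spectral gap.

\begin{lemma}\label{lem:expand}
Let $0<\omega\le b\le1$. Let $A_0,\dots,A_{m-1}$ be symmetric, with $\|A_t-I\|\le b$ and $\sum_t\|A_{t+1}-A_t\|\le\omega$. Let $z_{t+1}=A_tz_t+e_t$ with $\|e_t\|\le E$. Suppose $z_0\neq0$, $\|z_0\|\ge24bE/\omega^2$ and $\|A_0z_0\|\ge(1+4\omega)\|z_0\|$. Then for all $t<m$,
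$$\|A_tz_t\|\ge(1+2\omega)\|z_t\|\qquad\text{and}\qquad\|z_{t+1}\|\ge(1+\omega)\|z_t\|.$$
\end{lemma}

\begin{proof}
Write $R_t(z)=\|A_tz\|/\|z\|$. Since $\|A_tz\|^2\le\|z\|\|A_t^2z\|$, we have $R_t(A_tz)\ge R_t(z)$. If $R_t(y)\ge1$ and $y'\ne0$, then
$$|R_t(y)-R_t(y')|\le|R_t(y)^2-R_t(y')^2|\le2\|A_t^2-I\|\left\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\right\|\le12b\frac{\|y-y'\|}{\|y\|}.$$
Assume both claims hold before time $t$. For $j<t$, taking $y=A_jz_j$ and $y'=z_{j+1}$ gives
$$R_{j+1}(z_{j+1})\ge R_j(z_j)-\|A_{j+1}-A_j\|-12bE/\|z_j\|.$$
Since $\sum_{j<t}1/\|z_j\|\le2/(\omega\|z_0\|)$, summing yields $R_t(z_t)\ge1+4\omega-\omega-\omega$. The second claim follows because $E\le\omega\|z_0\|\le\omega\|z_t\|$.
\end{proof}

The next lemma handles a scalar recursion whose noise may be chosen adversarially.

\begin{lemma}\label{lem:scalar}
Let $K\ge1$, $\eta K^2\le1/16$, $q=1+\eta/48$ and $h(x)=\sqrt{1+x^2}$. Consider an adapted process
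$$x_{t+1}=m_tx_t+e_t+\sqrt\eta\,\chi_t,$$
where $m_t\ge1+\eta/4$ and $|e_t|\le\eta/24$ are known at time $t$, and $\E_t\chi_t=0$, $\E_t\chi_t^2\ge1$, $|\chi_t|\le K$. Then for every $x_0$ and $k$,
$$\Pr[h(x_{2k})\le q^k]\le q^{-k/(40K)}.$$
\end{lemma}

\begin{proof}
Write $h_t=h(x_t)$ and $y=m_tx_t$. The function $h$ is convex and $1$-Lipschitz, with $h''=h^{-3}$ and $|h'''|\le1$.

\emph{Step 1: growth in mean.} If $|y|\le1$, Taylor's theorem gives
$$\E_th(y+\sqrt\eta\chi_t)\ge h(y)+\tfrac\eta2(2^{-3/2}-\tfrac1{12})\ge h_t+\eta/8\ge(1+\eta/12)h_t,$$
where we used $h_t\le\sqrt2$. If $|y|>1$, then $h_t^2/h(y)^2\le(1+m_t^{-2})/2\le1-\eta/6$, and Jensen's inequality gives the same final bound. Accounting for $e_t$, we get $\E_th_{t+1}\ge(1+\eta/24)h_t$.

\emph{Step 2: a bounded potential.} Let $\psi(u)=\pi/2-\arctan u$, which is positive and decreasing. We claim that
\begin{equation}\label{eq:psi}
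\E_t\psi(h_{t+1}/S)\le\psi(qh_t/S)\qquad\text{for all }S\ge10K.
\end{equation}
Put $u=h_t/S$, $u'=(1+\eta/24)u$ and $D=(h_{t+1}-\E_th_{t+1})/S$. Since $|h_{t+1}-h(y+e_t)|\le\sqrt\eta K\le1/4$, we have $|D|\le u/2$ and $\E_tD^2\le\eta/100$. For $|r|\le u/2$ we have $|\psi'(u'+r)-\psi'(u')|\le3u|r|/(1+u'^2)$. Together with Step 1 this gives
$$\E_t\psi(h_{t+1}/S)\le\E_t\psi(u'+D)\le\psi(u')+\frac{3u\eta/200}{1+u'^2}\le\psi(qu).$$
The last inequality holds because $u'-qu=u\eta/48$ and $|\psi'|\ge1/(1+u'^2)$ on $[0,u']$.

\emph{Step 3: iteration.} Let $S=10K$. For $u>0$ we have $\psi(u)\le\min\{\pi/2,1/u\}$, so $-u\psi'(u)/\psi(u)\ge\min\{u,1\}/4$. Hence $\psi(qu)\le q^{-1/(40K)}\psi(u)$ for $u\ge1/S$. Apply \eqref{eq:psi} with scale $S$ in the first $k$ steps, and with scales $Sq,\dots,Sq^k$ in the next $k$ steps:
$$\E\psi\big(h_{2k}/(Sq^k)\big)\le\E\psi(h_k/S)\le q^{-k/(40K)}\psi(1/S).$$
Markov's inequality finishes the proof.
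\end{proof}

\paragraph{Normalization} In the rest of this appendix we take $\gamma=\rho=1$. To arrange this, replace $f(w)$ by $\rho^2\gamma^{-3}f(\gamma w/\rho)$. Then $\eta$ becomes $\eta\gamma$, curvatures are divided by $\gamma$, and gradients and noise are multiplied by $\rho/\gamma^2$. The numbers $K,L,N$ and all our statements are unchanged. Now $\beta\ge1$. Define
$$\ell=s\sqrt\eta=e^{-L/2},\quad k=\lceil50L/\eta\rceil,\quad\omega=\eta\lambda,\quad\nu=2\sigma\eta\sqrt{NL},\quad Z=\frac{48\beta^2\nu}{\lambda^2},\quad\varrho=4Ze^{10\omega k}.$$
These satisfy $N\le3L/\omega$, $N-2k\ge L/\omega$, $20\omega k\le aL/2$ and $Z\ge\nu\ge\ell$. Since $\nu^2\le12K^2L^2\ell^2/\lambda$, condition \eqref{eq:step} with $C_0$ large gives
\begin{equation}\label{eq:thin}
\varrho^2/\ell\le O(1)\,\beta^4a^{-5}K^2L^2e^{-(1-a)L/2}\le1/12.
\end{equation}

For a sequence $y_0,\dots,y_N$ with $y_0=w_0$, let $\bar y_t=w_0-\eta\sum_{j<t}\nabla f(y_j)$. Call the sequence \emph{calm} if
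$$\eta\sum_{t<N}\|\nabla f(y_t)\|\le\lambda\qquad\text{and}\qquad\max_{t\le N}\|y_t-\bar y_t\|\le\nu.$$

\begin{lemma}[Thin tube]\label{lem:tube}
Any two calm sequences $w,y$ satisfy $\|w_t-\bar y_t\|\le\varrho$ for all $t\le2k$.
\end{lemma}

\begin{proof}
Let $z_t=\bar w_t-\bar y_t$ and $A_t=I-\eta\int_0^1\Hess f(\bar y_t+rz_t)\,dr$. Then $z_{t+1}=A_tz_t+e_t$ with $\|e_t\|\le E:=2\eta\beta\nu$. Both barred paths have length at most $\lambda$, so $\sum\|A_{t+1}-A_t\|\le\omega$ and $\|z_N\|\le2\lambda$. With $b=\eta\beta$ we have $Z=24bE/\omega^2$, and in particular $E\le\omega Z$.

Suppose some $t<2k$ had both $\|z_t\|\ge Z$ and $\|A_tz_t\|\ge(1+4\omega)\|z_t\|$. Lemma~\ref{lem:expand} would give $\|z_N\|\ge\ell(1+\omega)^{L/\omega}\ge1$, a contradiction. So for each $t<2k$, either $\|z_t\|<Z$ and $\|z_{t+1}\|\le3Z$, or $\|z_{t+1}\|\le(1+5\omega)\|z_t\|$. As $z_0=0$, this gives $\|z_t\|\le3Ze^{10\omega k}$ for $t\le2k$. Finally, $\|w_t-\bar w_t\|\le\nu\le Z$.
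\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
We first bound the probability that the random trajectory $w$ is calm. If there is no calm sequence, it is zero. Otherwise fix one calm sequence $y$. All quantities built from $y$ are deterministic.

Let $B_t=I-\eta\Hess f(\bar y_t)$. Since $\|\bar y_{2k-1}-w_0\|\le\lambda$, the matrix $B_{2k-1}$ has a unit eigenvector $p_{2k}$ with eigenvalue at least $1+4\eta/5$. Define $p_t=B_tp_{t+1}$ backwards in time, and let $v_t=p_t/\|p_t\|$. Apply Lemma~\ref{lem:expand} to $B_{2k-1},\dots,B_0$, with $E=0$ and with $\eta/5$ in place of $\omega$. We obtain
$$B_tv_{t+1}=m_tv_t,\qquad m_t\ge1+2\eta/5.$$

Write $u_t=w_t-\bar y_t$ and $g_t=\nabla f(\bar y_t)+\Hess f(\bar y_t)u_t+r_t$, so that $\|r_t\|\le\|u_t\|^2/2$. Then $X_t=\ip{v_t}{u_t}$ satisfies
$$X_{t+1}=m_tX_t+b_t-\eta\ip{v_{t+1}}{r_t}-\eta\ip{v_{t+1}}{\xi_t},$$
where $b_t=\ip{v_{t+1}}{\bar y_t-\eta\nabla f(\bar y_t)-\bar y_{t+1}}$ is deterministic. To remove $b_t$, define numbers $c_t$ backwards by $c_{2k}=0$ and $c_{t+1}=m_tc_t+b_t$. Let $x_t$ be the process of Lemma~\ref{lem:scalar} with
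$$x_0=\frac{X_0-c_0}\ell,\qquad e_t=-\frac\eta\ell\ip{v_{t+1}}{r_t}1_{\|u_t\|\le\varrho},\qquad\chi_t=-\frac{\ip{v_{t+1}}{\xi_t}}s.$$
The hypotheses of that lemma follow from \eqref{eq:noise}, \eqref{eq:step} and \eqref{eq:thin}.

If $w$ is calm, Lemma~\ref{lem:tube} shows that $x_t=(X_t-c_t)/\ell$ for all $t\le2k$. Then $|x_{2k}|\le\varrho/\ell\le e^{L/2}$, so $h(x_{2k})\le e^L\le q^k$. With $p=L/(80K)$, Lemma~\ref{lem:scalar} gives $\Pr[w\text{ is calm}]\le e^{-2p}$.

By Pinelis' inequality, $\max_t\|w_t-\bar w_t\|>\nu$ has probability at most $2e^{-2L}$. Condition \eqref{eq:step} forces $K\le e^{L/4}$ and $L\ge\log C_0$. Therefore $e^{-p}-e^{-2p}\ge pe^{-2p}\ge2e^{-2L}$, and the two probabilities add up to at most $e^{-p}$.
\end{proof}

\subsection{Main theorem}

Let $\tau$ be the first time at which $\|g_t\|<\epsilon$ and $\lmin(\Hess f(w_t))>-1$.

\begin{lemma}\label{lem:count}
Assume \eqref{eq:step}, and let $T\ge C_1(L+K\log(4/\zeta))/(a\eta)$ for a large absolute constant $C_1$. Outside an event of probability $\zeta/4$, if $\tau\ge T$ then one of the following holds:
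\begin{enumerate}
\item[(i)] $\|g_t\|\ge\epsilon$ for at least $T/2$ of the times $t<T$;
\item[(ii)] $[0,T)$ contains at least $\frac{\lambda\eta T}{48(L+80K)}$ disjoint intervals of $N$ steps, each with $\eta\sum\|g_t\|>\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide time into consecutive blocks. A block that starts at a point with $\lmin(\Hess f)\le-1$ has $N$ steps and is called a window. Every other block has one step. Let $Y_j=0$ if the $j$-th window exists and has length at most $\lambda$, and let $Y_j=1$ otherwise.

By Lemma~\ref{lem:saddle}, $\Pr[Y_j=0\mid Y_1,\dots,Y_{j-1}]\le e^{-p}$, where $p=L/(80K)$. Hence the conditional mean of $e^{-(1+p)Y_j}$ is at most $e^{-p}+(1-e^{-p})e^{-1-p}\le e^{-p/2}$. For $J=\lfloor T/(2N)\rfloor\ge T/(4N)$, Markov's inequality gives
$$\Pr\Big[\sum_{j\le J}Y_j\le\frac{pJ}{4(1+p)}\Big]\le e^{-pJ/4}\le\zeta/4.$$
If $\tau\ge T$ and (i) fails, then windows cover more than half of $[0,T)$, so $J$ complete windows lie inside it. Using $N\le3L/(\lambda\eta)$, we get (ii).
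\end{proof}

\begin{lemma}\label{lem:hit}
Under \eqref{eq:step}, with probability at least $1-\zeta/2$,
$$\tau<T_1:=\left\lceil\frac{C_1}\eta\left(\frac\Delta{G^2}+\frac{L+K\log(4/\zeta)}a\right)\right\rceil.$$
\end{lemma}

\begin{proof}
Exclude the exceptional events of Lemmas~\ref{lem:grad} and~\ref{lem:count} for $T=T_1$, and suppose $\tau\ge T$. By Cauchy--Schwarz, each interval in (ii) contributes at least $\lambda^2/(\eta N)\ge\lambda^3/(3L)$ to $\eta\sum\|g_t\|^2$. So in either case $\eta\sum_{t<T}\|g_t\|^2\ge c_1\eta TG^2$, for an absolute $c_1>0$ that does not depend on $C_0$ or $C_1$.

Since $\log(4/\zeta)\le\beta\eta T$, Lemma~\ref{lem:grad} bounds the same sum by
$$4\Delta+10\beta\eta^2\sigma^2T\le(4/C_1+10/C_0)\,\eta TG^2.$$
This is a contradiction when $C_0$ and $C_1$ are large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $a=1/2$ and $T=T_1+\lceil\frac1{\eta\alpha}\log\frac{\alpha\delta^2}{\eta\sigma^2}\rceil$. Since $e^L$ is proportional to $1/\eta$, condition \eqref{eq:step} holds for all $\eta$ below an inverse polynomial threshold. When $\eta\log(4/\zeta)\le\eta_{\max}\le1$, the number $T$ is polynomial in $1/\eta$ and the parameters. So an inverse polynomial $\eta_{\max}$ also ensures $\eta\sigma^2\log(8T/\zeta)\le\alpha\delta^2$.

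By Lemma~\ref{lem:hit}, $\tau<T_1$ with probability at least $1-\zeta/2$. The strict saddle property then lets us apply Lemma~\ref{lem:min} from $w_\tau$ for $T-\tau$ steps. If $f$ is bounded and $t\ge T$, apply the result to the process restarted at time $t-T$.
\end{proof}

\subsection{\L ojasiewicz functions}

\begin{proof}[Proof of Theorem~\ref{thm:loj}]
The normalization changes only $c_0$ and the location of $\mathcal V$. By Lemma~\ref{lem:min}, it suffices to show that $\tau=O((L+\log(4/\zeta))/\eta)$ with probability $1-\zeta/2$. If $\log(4/\zeta)>L^2$, Lemma~\ref{lem:hit} already gives this. Otherwise let $a=1/2$ and $T=\lceil C'(L+\log(4/\zeta))/\eta\rceil$. We fix a large $C'$ first and then take $\eta$ small. Note that $\eta T=O(L^2)$.

Put $S_t=\eta\sum_{j<t}\|g_j\|^2$ and $E_t=f(w_0)-S_t$. The two processes $\exp(\pm\sqrt\eta\sum_{j<t}\ip{g_j}{\xi_j}-\sigma^2S_t/2)$ are supermartingales. With probability at least $1-\zeta/4$, both stay below $8/\zeta$ forever. On this event, summing the first-order expansions of $f$ gives
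$$|f(w_t)-E_t|\le O(\sqrt\eta)(S_t+L^2)\qquad(t\le T).$$
As $f(w_t)\ge f(w_0)-\Delta$, it follows that $S_t\le\Delta+1$, and then $|f(w_t)-E_t|\le\eta^{1/3}\le c_0$. Thus the \L ojasiewicz inequality applies at every $w_t$. Smoothness also gives $\|g_t\|^2\le2\beta(\Delta+1)$, so $E_t-E_{t+1}\le\eta^{1/3}$.

Write $D(x)=\mathrm{dist}(x,\mathcal V)$. Consider first the steps with $D(E_t)\le2\eta^{1/3}$. Their intervals $[E_{t+1},E_t]$ have total measure at most $6|\mathcal V|\eta^{1/3}$. By Cauchy--Schwarz, these steps contribute at most $(6|\mathcal V|\eta^{4/3}T)^{1/2}\le1$ to $\eta\sum\|g_t\|$. At every other step, $D(f(w_t))\ge D(x)/3$ for all $x\in[E_{t+1},E_t]$, and so
$$\eta\|g_t\|=\frac{E_t-E_{t+1}}{\|g_t\|}\le\frac3{c_0}\int_{E_{t+1}}^{E_t}D(x)^{-\theta}\,dx.$$
Since $\theta<1$ and $S_T\le\Delta+1$, the total length $\eta\sum_{t<T}\|g_t\|$ is bounded independently of $\eta$, $\zeta$ and $C'$. Either alternative in Lemma~\ref{lem:count} would make it $\Omega(C')$. Hence $\tau<T$ with probability at least $1-\zeta/2$.
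\end{proof}

\section{Detailed Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Three strict saddle functions}

Let $a_i(z)=\frac14+\cos(z+2\pi i/3)$ for $i=1,2,3$. For every $z$ we have $\min_ia_i(z)\le-1/4$ and $\max_ia_i(z)\ge3/4$. Define
\begin{align*}
F_1(x_1,x_2,x_3,z)&=\textstyle\sum_{i=1}^3a_i(z)(1-\cos x_i),\\
F_2(x)&=2\cos x,\\
F_3(x,y_1,y_2)&=\cos x+(1+\tfrac12\sin x)(2-\cos y_1-\cos y_2).
\end{align*}
We extend each function to $\R^d$ by adding $1-\cos w_i$ for every unused coordinate $w_i$.

\begin{lemma}\label{lem:robust}
There are absolute constants $\alpha_0,\gamma_0,\delta_0\in(0,1/5]$ and $\beta_0,\rho_0\ge1$ with the following property. If $\phi$ is smooth and its first three derivatives are bounded by $\gamma_0$, then each $F_m+\phi$ is $(\alpha_0,\gamma_0,\gamma_0,\delta_0)$-strict saddle and $\beta_0$-smooth, and has $\rho_0$-Lipschitz Hessian.
\end{lemma}

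\begin{proof}
The smoothness bounds are clear. We first check, before the extension to $\R^d$, that a positive semidefinite Hessian at a critical point is always positive definite.

This is immediate for $F_2$. At a critical point of $F_3$ we have $\sin y_i=0$, so the Hessian is diagonal with non-zero $y$-entries. Its $x$-entry is the second derivative of a non-constant sinusoid at a critical point, which is also non-zero.

For $F_1$, suppose $\sin x_i\neq0$ at such a point. Then $a_i=0$, so $\partial_{x_i}^2F_1=0$ while $\partial_{x_i}\partial_zF_1=a_i'\sin x_i\ne0$. This contradicts semidefiniteness. Hence all $\sin x_i$ vanish. The Hessian is then diagonal, with entries $a_i\cos x_i$ and $2\sum_{i\in S}a_i''$, where $S=\{i:\cos x_i=-1\}$. The $a_i$ take both signs, so $|S|\in\{1,2\}$, and $\sum_{i\in S}a_i=|S|/4\pm\cos(z+2\pi j/3)$ for some $j$. Criticality in $z$ gives $z\in\frac\pi3\mathbb Z$ and $\sum_{i\in S}a_i''=\pm1$. For such $z$, no $a_i$ vanishes.

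These critical points therefore form a closed periodic set of non-degenerate minima, which is finite modulo $2\pi$. Let $\mathcal M$ be its product with $2\pi\mathbb Z$ in the unused coordinates. Choose $\alpha_0,\delta_0$ so that $\Hess F_m\succeq2\alpha_0I$ within $3\delta_0$ of $\mathcal M$. Next choose $\gamma_0\le\alpha_0\delta_0/2$ so that $\|\nabla F_m(w)\|\le2\gamma_0$ and $\Hess F_m(w)\succeq-2\gamma_0I$ imply $\mathrm{dist}(w,\mathcal M)\le\delta_0/2$. In the original coordinates this is possible by compactness. In an unused coordinate the conditions force $\cos w_i>0$, hence $\mathrm{dist}(w_i,2\pi\mathbb Z)\le\frac\pi2|\sin w_i|$. So the choice does not depend on $d$.

Now suppose that at $w$ the function $F_m+\phi$ has gradient norm below $\gamma_0$ and least Hessian eigenvalue above $-\gamma_0$. Then $w$ is within $\delta_0/2$ of some $w'\in\mathcal M$. The function is $\alpha_0$-strongly convex within $3\delta_0$ of $w'$, and its gradient at $w'$ has norm at most $\gamma_0$. So it has a local minimum within $\gamma_0/\alpha_0\le\delta_0/2$ of $w'$, and this minimum has the required properties.
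\end{proof}

\subsection{Number of iterations}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\emph{The function.} Fix a smooth $\vartheta$ supported in $[-1,1]$, with $|\vartheta|\le1$ and $\vartheta(x)=-x$ on $[-\frac12,\frac12]$. For $b\ge1$ let
$$\phi(z)=b\sum_{j\ge j_0}\vartheta\Big(\frac{z-z^{(j)}}{bj}\Big),$$
with centers $z^{(j)}$ that make the supports disjoint. For a large absolute $j_0$, Lemma~\ref{lem:robust} applies to $F=F_1+\phi$. On the interval $|z-z^{(j)}|\le bj/2$ we have $\phi'=-1/j$. Also $F\ge-9b$, and $|F|\le9b$ if $d=4$.

Set $f(w)=AF(w/R)$, where $R=\gamma\rho_0/(\gamma_0\rho)$, $A=\gamma R^2/\gamma_0$ and $b=\Delta/(9A)$. Then $b\ge1$ if $C$ is large, and $f$ has the stated parameters. In the variable $w/R$, the algorithm runs on $F$ with step size $\eta\gamma/\gamma_0$ and with spherical noise whose radius does not depend on $\eta$. Renaming the step size, it suffices to keep the iterates on $F$ unstable for
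$$T=\lfloor bj^2/(4\eta)\rfloor\ \text{ steps},\qquad\text{where } j=\lfloor\tfrac1{16}\log(1/\eta)\rfloor.$$

\emph{The trajectory.} Start at $z=z^{(j)}$ with all other coordinates zero, where $F=0$. The accumulated noise in one coordinate has variance $O(\eta^2T)=O(\eta j^2)$. By Kolmogorov's inequality, with probability $1-o(1)$ it stays below $\nu=\eta^{1/4}$ in each of $x_1,x_2,x_3,z$ up to time $T$. Assume this event, and let bars denote coordinates with the accumulated noise removed.

We show by induction that $|\bar x_{t,i}|\le20\eta^{1/8}$ and $|\bar z_t-z^{(j)}|\le bj/3$ for all $t\le T$. The $o(1)$ terms below are uniform in $t$ as $\eta\to0$. While the bounds hold,
$$\bar z_{t+1}-\bar z_t=\frac\eta j-\eta\sum_ia_i'(z_t)(1-\cos x_{t,i})=\frac\eta j(1+o(1)).$$
Since $\eta T/j\le bj/4$, the bound on $\bar z$ persists. Next, $a_i(z_t)\sin x_{t,i}=\tilde a\,x_{t,i}$ for some $\tilde a=a_i(\bar z_t)+o(1)$. Therefore
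$$|\bar x_{t+1,i}|\le e^{-\eta(a_i(\bar z_t)+o(1))}|\bar x_{t,i}|+2\eta\nu.$$
The function $\Phi_i(z)=j\sin(z+2\pi i/3)$ satisfies $\Phi_i(\bar z_{t+1})-\Phi_i(\bar z_t)=\eta(a_i(\bar z_t)-\frac14+o(1))$. So $W_t=|\bar x_{t,i}|e^{\Phi_i(\bar z_t)}$ obeys
$$W_{t+1}\le e^{-\eta/8}W_t+2\eta\nu e^j,\qquad W_0=0.$$
This gives $W_{t+1}\le20\nu e^j$ and $|\bar x_{t+1,i}|\le20\nu e^{2j}\le20\eta^{1/8}$, which closes the induction. At each of these iterates, some diagonal entry $a_i(z_t)\cos x_{t,i}$ of the Hessian is at most $-1/5\le-\gamma_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Use $F_2$, with the unused coordinates started at zero. Points with $|x|\le1$ are unstable. One step maps $x$ to $x+2\eta\sin x-\eta n_x$, where $|n_x|\le1$. This map is non-decreasing and $(1+2\eta)$-Lipschitz. It sends $1$ to at least $1$, and $-1$ to at most $-1$. So for every noise sequence, the set of $x_0\in[-1,1]$ with $|x_T|\le1$ has measure at least $2e^{-2\eta T}$. Averaging over $x_0$ proves the first claim.

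For the second claim, start at $x_0=0$. Then $\E x_{t+1}^2\le(1+2\eta)^2\E x_t^2+\eta^2$, so $\E x_T^2\le\eta e^{4\eta T}\le\sqrt\eta$.
\end{proof}

\subsection{Step size and dimension}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(a)]
Take $a=1/L$. Here $K=\Theta(\sqrt d)$, $e^{(1-a)L}=\Theta(d/\eta)$ and $G^{-2}=O(L^5(L+\sqrt d))$. All parts of \eqref{eq:step} hold when $\eta dL^{14}$ is below a small constant, and our assumption on $\eta$ ensures this. Apply Lemmas~\ref{lem:hit} and~\ref{lem:min} as in the proof of Theorem~\ref{thm:main}, noting that $\log T=O(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(b)]
Use $F_3$. The oracle will steer $\|y\|^2$, which in turn pushes on the unstable coordinate $x$. Define
$$u=\frac x\eta-\frac1{16},\qquad b=\frac{\|y\|^2}{4\eta}-\frac1{16},\qquad v=2u-b,\qquad V=(u,v).$$
Start at a point with $V=0$ and with unused coordinates zero. If $\|V\|\le1/24$, then $x$ and $\|y\|^2$ are $O(\eta)$, so the point is unstable. In this region the oracle adds noise $\pm q\,e$ with a fair sign. Here $q^2=\frac12+8u+4v\in[0,1]$, and $e$ is a unit vector in the $y$-plane orthogonal to $y^+=y-\eta\nabla_yF_3$. Elsewhere the oracle is exact.

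In the region, $\partial_xF_3=-x+\|y\|^2/4+O(\eta^2)$ and $\|y^+\|^2=(1-2\eta+O(\eta^2))\|y\|^2$. The vector $\hat y=y^+\mp\eta qe$ has squared norm $\|y^+\|^2+\eta^2q^2\le1$ for either sign. Writing $n_x,n_y$ for the components of the added noise, one step gives
\begin{align*}
u'&=u+\eta(v-u)-n_x+O(\eta^2),\\
b'&=b+\eta(3v-2u)-\tfrac12\ip{\hat y}{n_y}+\tfrac\eta4\|n_y\|^2+O(\eta^2).
\end{align*}
Equivalently, $V'=MV+\mu+\eta r$, where
$$M=\begin{pmatrix}1-\eta&\eta\\0&1-\eta\end{pmatrix},\qquad\mu=\big(-n_x,\ -2n_x+\tfrac12\ip{\hat y}{n_y}\big),\qquad\|r\|\le\|n_y\|^2+O(\eta).$$
For small $\eta$ we have $\|M\|\le1-\eta/4$.

Set $\mu_j=r_j=0$ once the iterate has left the region. Up to and including the exit time, $V_t=\sum_{j<t}M^{t-1-j}(\mu_j+\eta r_j)$. A uniform unit vector satisfies $\E e^{\ip zn}\le e^{\|z\|^2/(2d)}$. So each coordinate of $\sum_{j<t}M^{t-1-j}\mu_j$ is sub-Gaussian with variance proxy $O(1/(\eta d))$, and the norm of this sum exceeds $1/100$ with probability at most $4e^{-c\eta d}$. Likewise, at each step $\|n_y\|^2>1/400$ has probability at most $4e^{-cd}$.

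Outside these $2T$ events, $\|V_t\|\le1/100+4(1/400+O(\eta))<1/24$ for all $t\le T$ up to the exit time. Hence there is no exit by time $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(c)]
Use $F_2$, start at the origin, and let $r=\max\{2\eta,\sqrt{\eta/d}\}\le\sqrt\eta/4$. The oracle adds a fair $\pm1$ to the $x$-component when $|x|\ge2r$, and is exact otherwise. Stop when $|x|\ge\sqrt\eta/2$. For small $\eta$, the stopped process stays in $|x|\le0.6\sqrt\eta$, where all points are unstable.

Let $H(x)=x^2/(2r)$ for $|x|\le r$, and $H(x)=|x|-r/2$ otherwise. Define
$$U(x)=H(x)-\frac{2|x|^3}{3\eta}.$$
Along the stopped process $U\ge0$, and at the stopping time $U\ge0.76|x|-r/2\ge\sqrt\eta/4$.

The gradient step increases $|x|$, by at most $2\eta|x|$. If $|x|<2r$, then $H$ increases in mean by at most $4\eta r+\eta^2/(2dr)\le5\eta r$, and $|x|^3$ does not decrease in mean. If $|x|\ge2r$, the noise is symmetric and moves $x$ by at most $2\eta\le r$, so $x$ stays on one linear piece of $H$. Then $H$ increases in mean by at most $2\eta|x|$, while $|x|^3$ increases in mean by at least $3\eta^2|x|$.

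So the drift of $U$ is always at most $5\eta r$. By Markov's inequality, the process stops by time $T$ with probability at most $20T\sqrt\eta\,r$. This is at most $1/10$ for $T\le\eta^{-1}\min\{\sqrt d,\eta^{-1/2}\}/400$.
\end{proof}

\end{document}
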